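\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp sparsity thresholds for dyadic data\\ with ordered outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pooled tetrad logit estimator (PTLE) for directed networks with ordered outcomes and category-specific fixed effects.
Its existing consistency theorem requires the expected share $p_N$ of informative tetrads among $N$ nodes to satisfy $Np_N\to\infty$.
Under a rank condition, we show that $N^3p_N\to\infty$ suffices conditionally on the covariates and fixed effects, and that $N^2p_N\to\infty$ suffices when nodes are sampled at random.
Neither threshold can be lowered by any estimator.
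With bounded covariates, the PTLE attains the minimax rate over unrestricted fixed effects, and its conjectured sandwich inference is valid when $N^{6/5}p_N\to\infty$.
This threshold is also sharp: below it, coverage can tend to zero.
A logit fitted to a random subset of informative tetrads restores valid inference down to the consistency threshold.
\end{abstract}

\section{Introduction}

Many relationships, such as friendships or alliances, are recorded on an ordered scale.
Strong ties are usually rare, and they are often concentrated on a few agents.
To rely on a fixed effects estimator in such data, we need to know how much sparsity and heterogeneity it tolerates.

This paper answers that question for the model of Muris, Pakel and Zhang (2025, henceforth MPZ).
Their PTLE removes the fixed effects by comparing outcomes within groups of four nodes, called tetrads.
Their consistency theorem requires $Np_N\to\infty$, where $p_N$ is the expected share of informative tetrads, summed over cutoffs.
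If link probabilities have a common order $\rho_N\to0$, then $p_N\asymp\rho_N^2$, so the average degree must grow faster than $\sqrt N$.

Our first contribution is an optimal consistency theorem.
The expected number of informative tetrads only needs to diverge and to dominate the largest expected degree.
This holds whenever $N^3p_N\to\infty$, whatever the fixed effects.
If $p_N$ also averages over randomly sampled nodes, the condition becomes $N^2p_N\to\infty$.
We prove matching lower bounds for both conditions and, with bounded covariates, for the rate of convergence.

Our second contribution concerns inference.
MPZ conjecture that the PTLE is asymptotically normal and propose a sandwich variance estimator.
With bounded covariates, we prove that their procedure is valid when $N^{6/5}p_N\to\infty$, and that it can fail otherwise.
We also show that $Np_N\to\infty$ suffices with 32 bounded moments of the covariates, but not with six.

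Third, we construct an estimator that gives asymptotically exact inference under the consistency condition alone, again with bounded covariates.
It loses an arbitrarily slowly growing factor in the rate.

The closest work, besides MPZ, concerns binary outcomes.
Tetrad conditioning is due to Charbonneau (2017) and Graham (2017), who allows bounded average degree in undirected networks.
The condition $Np_N\to\infty$ comes from Jochmans (2018).
Szini (2026) maintains it at each cutoff and derives joint normality of the cutoff-specific estimators.
Muris and Pakel (2025), in a study of triadic networks, show that informative tetrads accumulate with links when link probabilities have a common order.
Chen and Wu (2026) allow a vanishing average degree in a model with nontransferable utility.
Our link probabilities need not have a common order, and this heterogeneity is what determines the thresholds.
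We borrow the projection on dyads from Graham (2017) and Jochmans (2018), the concavity argument from Newey and McFadden (1994), and the two-point method from Le Cam (see Tsybakov, 2009).
Subsampling tetrads follows the idea of incomplete U-statistics (Blom, 1976; Janson, 1984).
The main new tool is a variance bound for sums over tetrads that holds for arbitrary link probabilities.

Section \ref{sec:model} states the model, and Section \ref{sec:id} measures the information in tetrads.
Section \ref{sec:est} presents the main results.
Proofs are collected in the appendix.

\section{Model}\label{sec:model}

For each dyad $e=(i,j)$ of distinct nodes in $\{1,\dots,N\}$, we observe $Y_{ij}\in\{0,\dots,M\}$ and $X_{ij}\in\mathbb R^k$.
Write $D_{ij}(m)=\mathbf 1\{Y_{ij}\ge m\}$ and $\Lambda(z)=e^z/(1+e^z)$.
We call the covariates, the sender effects $\lambda_{im}$ and the receiver effects $\delta_{jm}$ the \emph{design}.

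\begin{assumption}[Likelihood]\label{a:lik}
Given the design, the outcomes are independent across dyads, and
\[
\pi_{ijm}:=P(Y_{ij}\ge m)=\Lambda(X_{ij}^\top\beta_0-\lambda_{im}-\delta_{jm}),\qquad m=1,\dots,M,
\]
where $\lambda_{im}+\delta_{jm}$ is nondecreasing in $m$.
\end{assumption}

This is the main specification of MPZ.
Probabilities are conditional on the design unless we sample nodes explicitly.
The design may change arbitrarily with $N$, and $\beta_0$ may vary within a bounded set.
The dimension $k$ is fixed, and so is $M$ unless stated otherwise.
Let $K_N=\max\{1,\max_e\|X_e\|\}$.

\section{Identification}\label{sec:id}

A tetrad $\sigma$ consists of senders $i<i'$ and receivers $j<j'$, all distinct.
There are $q_N=\binom N2\binom{N-2}2$ tetrads.
We write $e\in\sigma$ for the four dyads from a sender to a receiver, and set
\[
r_\sigma=X_{ij}-X_{ij'}-X_{i'j}+X_{i'j'}.
\]
The tetrad is informative at cutoff $m$, written $S_{m\sigma}=1$, if $(D_{ij},D_{ij'},D_{i'j},D_{i'j'})(m)$ equals $(1,0,0,1)$ or $(0,1,1,0)$.
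Otherwise $S_{m\sigma}=0$.
Let $y_{m\sigma}$ indicate the first pattern, and let $P^+_{m\sigma}$ and $P^-_{m\sigma}$ be the probabilities of the two patterns.
The fixed effects cancel from $P^+_{m\sigma}/P^-_{m\sigma}=\exp(r_\sigma^\top\beta_0)$, which gives Theorem 1 of MPZ:
\[
P(y_{m\sigma}=1\mid S_{m\sigma}=1)=\Lambda(r_\sigma^\top\beta_0).
\]

Define the realized and expected counts
\[
q^*_{mN}=\sum_\sigma S_{m\sigma},\quad q_N^*=\sum_m q^*_{mN},\quad T_{mN}=E[q^*_{mN}],\quad T_N=E[q_N^*]=q_Np_N.
\]
With $h_{m\sigma}=P^+_{m\sigma}P^-_{m\sigma}/(P^+_{m\sigma}+P^-_{m\sigma})$, let
\[
J_N(c)=\sum_{m,\sigma}h_{m\sigma}r_\sigma r_\sigma^\top\mathbf 1\{\|r_\sigma\|\le c\},\qquad J_N=J_N(\infty).
\]
The matrix $J_N$ is minus the expected Hessian of the pooled conditional log-likelihood.

\begin{assumption}[Rank]\label{a:rank}
For some $c<\infty$ and all large $N$, we have $T_N>0$, $J_N(c)\succeq T_NI/c$ and $\tr J_N\le cT_N$.
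\end{assumption}

MPZ assume that $J_N/T_N$ has a nonsingular limit.
This implies Assumption \ref{a:rank} when covariates are bounded, or when $\|r_\sigma\|^2$ is uniformly integrable among informative tetrad-cutoff pairs.
The truncation prevents the rank from coming entirely from extreme covariate values.
Some such restriction is needed even when $Np_N\to\infty$.\footnote{Sample nodes independently, with $\beta_0=0$ and $X_{ij}=W_iV_j$.
Let $V_j$ be an independent fair coin, $P(W_i=0)=1/2$, and $P(W_i>t)=t^{-9/4}/2$ for $t\ge1$.
Give link probability $1/2$ to senders with $W_i>N$ and to a random fraction $N^{-1/4}$ of those with $W_i=0$.
Make all other links negligibly likely.
Then $E[X_{ij}^2]<\infty$, $E[p_N]\asymp N^{-1/2}$, and $E[J_N]/E[T_N]$ has a positive limit.
Yet with probability tending to one, every informative tetrad has $r_\sigma=0$.}

Tetrads overlap, so $T_N$ overstates the available information.
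Let $d_{mN}$ be the largest expected in- or out-degree of the network $D(m)$, or that of its complement if this is smaller.
Define
\[
d_N=\sum_{m=1}^M(1+d_{mN})\le MN,\qquad n_N=\frac{T_N}{d_N+\sqrt{MT_N}}.
\]
The next result shows that $n_N$ acts as an effective sample size.
It concerns the absolute residuals $u_{m\sigma}=S_{m\sigma}|y_{m\sigma}-\Lambda(r_\sigma^\top\beta_0)|$ and their dyad sums $U_{me}=\sum_{\sigma\ni e}u_{m\sigma}$.

\begin{lem}[Variance bound]\label{l:var}
Under Assumption \ref{a:lik}, for every cutoff $m$,
\begin{equation}\label{eq:U}
\sum_eE[U_{me}^2]\le32\,T_{mN}\bigl(1+d_{mN}+\sqrt{T_{mN}}\bigr).
\end{equation}
If each $f_{m\sigma}$ is a function of the four outcomes in $\sigma$ with $|f_{m\sigma}|\le u_{m\sigma}$, then
\begin{equation}\label{eq:var}
\Var\Bigl(\sum_{m,\sigma}f_{m\sigma}\Bigr)\le64\,T_N^2/n_N.
\end{equation}
\end{lem}
\begin{proof}See Appendix \ref{p:var}.\end{proof}

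Counting the tetrads that share a node, as in MPZ, bounds this variance by a multiple of $N^3T_N$.
Lemma \ref{l:var} replaces $N^3$ by a factor of order at most $N+\sqrt{T_N}$.

\section{Estimation and inference}\label{sec:est}

The log-likelihood contribution of a tetrad-cutoff pair is
\[
l_{m\sigma}(\beta)=S_{m\sigma}\bigl[y_{m\sigma}r_\sigma^\top\beta-\log(1+e^{r_\sigma^\top\beta})\bigr].
\]
Denote its gradient and Hessian by $s_{m\sigma}(\beta)$ and $H_{m\sigma}(\beta)$.
Summing over $(m,\sigma)$ gives $L_N(\beta)$, $s_N(\beta)$ and $H_N(\beta)$.
The PTLE $\widehat\beta_N$ maximizes $L_N$.
The equally-weighted estimator (ETLE) of MPZ maximizes $\sum_{m,\sigma}l_{m\sigma}(\beta)/q^*_{mN}$.
We maximize over $\mathbb R^k$.
The results then also hold for any parameter space containing a ball of fixed radius around $\beta_0$.

\subsection{Consistency}

\begin{thm}[Consistency and rate]\label{t:cons}
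Suppose Assumptions \ref{a:lik} and \ref{a:rank} hold and $T_N/d_N\to\infty$.
\begin{enumerate}
\item We have $n_N\to\infty$, the PTLE exists and is unique with probability tending to one, and
\[
\|\widehat\beta_N-\beta_0\|=O_p\bigl(\min\{n_N^{-1/4},\,K_Nn_N^{-1/2}\}\bigr).
\]
This remains true if $M$ grows with $N$.
\item If the hypotheses hold for each cutoff separately, the ETLE is also consistent.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{p:cons}.\end{proof}

The growth condition holds whenever $N^3p_N\to\infty$.
With bounded expected degrees, it reduces to $T_N\to\infty$.
With bounded covariates, the rate is
\begin{equation}\label{eq:rate}
\|\widehat\beta_N-\beta_0\|=O_p\bigl(\sqrt{d_N/T_N}+T_N^{-1/4}\bigr).
\end{equation}
The first term reflects hubs.
The second is the inverse square root of the expected number of links when the network is sparse and homogeneous.

We next consider the sampling scheme of MPZ, with conditions stated for population averages.

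\begin{assumption}[Sampling]\label{a:samp}
Node types $\xi_i$, which include the fixed effects, are i.i.d.
The covariates are $X_{ij}=x_N(\xi_i,\xi_j,\zeta_{ij})$.
The shocks $\zeta_{ij}$ are identically distributed, independent across unordered pairs, and independent of the types.
All distributions may depend on $N$.
The inequalities of Assumption \ref{a:rank} hold with $T_N$, $J_N(c)$ and $J_N$ replaced by their expectations.
\end{assumption}

Let $\bar p_N=E[p_N]$ be the unconditional share of informative tetrads.

\begin{thm}[Random sampling]\label{t:samp}
Suppose Assumptions \ref{a:lik} and \ref{a:samp} hold and $N^2\bar p_N\to\infty$.
Then the PTLE is consistent.
With bounded covariates, $\|\widehat\beta_N-\beta_0\|=O_p(N^{-1}\bar p_N^{-1/4})$.
If the hypotheses hold for each cutoff separately, the ETLE is also consistent.
\end{thm}
\begin{proof}See Appendix \ref{p:cons}.\end{proof}

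\subsection{Lower bounds}

The following bounds apply to all estimators, including those that know the fixed effects.

\begin{thm}[Optimality]\label{t:low}
Let $k=1$.
\begin{enumerate}
\item Take $N\ge8$, $1\le d\le N$ and $0<T\le N^2d^2$, and set
\[
\beta_1=\tfrac12\min\bigl\{1,\max(\sqrt{d/T},\,T^{-1/4})\bigr\}.
\]
There is a design with $X_{ij}\in\{0,1\}$ that satisfies Assumption \ref{a:rank}, $T_N\asymp T$ and $d_N=O(d)$ under both $\beta_0=0$ and $\beta_0=\beta_1$, with constants depending only on $M$.
Under one of these two values, any given estimator has error at least $\beta_1/2$ with probability at least $1/4$.
\item For any positive sequence $\theta_N=O(1/N)$, there are populations with $X_{ij}\in\{0,1\}$ that satisfy Assumption \ref{a:samp} and $\bar p_N\asymp\theta_N^2$ under both $\beta_0=0$ and $\beta_0=1$, and for which no estimator is consistent at both values.
\end{enumerate}
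\end{thm}
\begin{proof}See Appendix \ref{p:low}.\end{proof}

Every design has $T_N\le N^2d_N^2$, so part 1 covers all feasible orders of magnitude.
Hence \eqref{eq:rate} is the minimax rate, and uniformly consistent estimation is possible if and only if $T/d\to\infty$.
Taking $d=N$ shows that $N^3p_N\to\infty$ is sharp, and part 2 does the same for $N^2\bar p_N\to\infty$.
These are worst-case statements, and particular designs may allow more.

\subsection{Inference}

The variance estimator proposed by MPZ is
\[
\widehat\Omega_N=H_N(\widehat\beta_N)^{-1}\widehat\Upsilon_NH_N(\widehat\beta_N)^{-1},\qquad
\widehat\Upsilon_N=\sum_ev_e(\widehat\beta_N)v_e(\widehat\beta_N)^\top,
\]
where $v_e(\beta)=\sum_m\sum_{\sigma\ni e}s_{m\sigma}(\beta)$.

\begin{thm}[Asymptotic normality]\label{t:clt}
Suppose Assumptions \ref{a:lik} and \ref{a:rank} hold, together with either
\begin{enumerate}
\item[(i)] $K_N=O(1)$ and $N^{6/5}p_N\to\infty$, or
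\item[(ii)] $K_N=O(N^{1/16})$ and $Np_N\to\infty$.
\end{enumerate}
Then, for every $x\ne0$,
\[
\frac{x^\top(\widehat\beta_N-\beta_0)}{(x^\top\widehat\Omega_Nx)^{1/2}}\to_d\mathcal N(0,1),\qquad
(\widehat\beta_N-\beta_0)^\top\widehat\Omega_N^{-1}(\widehat\beta_N-\beta_0)\to_d\chi^2_k.
\]
The same holds under Assumptions \ref{a:lik} and \ref{a:samp}, with $\bar p_N$ and $O_p$ in place of $p_N$ and $O$.
\end{thm}
\begin{proof}See Appendix \ref{p:clt}.\end{proof}

We do not assume that the score variance is nondegenerate; the proof derives a lower bound for it.
Under sampling, the covariate bound in (ii) follows from $E\|X_{ij}\|^{32}=O(1)$.
We do not claim that this moment order is optimal.
The exponent $6/5$, however, cannot be improved.

\begin{thm}[Failure of sandwich inference]\label{t:fail}
Let $k=1$ and $\beta_0=0$, and consider the interval $\widehat\beta_N\pm z\,\widehat\Omega_N^{1/2}$ for a fixed $z>0$.
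\begin{enumerate}
\item Let $p^\circ_N$ satisfy $N^3p^\circ_N\to\infty$ and $N^{6/5}p^\circ_N=O(1)$.
For each $\eta>0$, there are designs with $X_{ij}\in\{0,1\}$ that satisfy Assumption \ref{a:rank} and $p_N\asymp p_N^\circ$, and whose coverage is eventually below $\eta$.
If $N^{6/5}p^\circ_N\to0$, coverage can be made to tend to zero.
If $N^2p^\circ_N\to\infty$, these statements also hold under Assumption \ref{a:samp}, with $\bar p_N\asymp p_N^\circ$.
\item There are populations that satisfy Assumption \ref{a:samp}, $E[X_{ij}^6]\le2$ and $N\bar p_N\to\infty$, and whose coverage tends to zero.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{p:low}.\end{proof}

In these examples, a few unlikely links would each complete a very large number of informative tetrads.
The score has mean zero only because those links occasionally form.
In a typical sample none of them does, and the sandwich estimator misses the resulting shift.
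The examples include $M=1$, so they also apply to the binary model.

\subsection{Inference at the consistency threshold}

The following procedure avoids this failure and needs only standard logit software.
\begin{enumerate}
\item Compute $\widehat d_N$ in the same way as $d_N$, using realized degrees, and set $\widehat n_N=q_N^*/(\widehat d_N+\sqrt{Mq_N^*})$.
\item Draw $\ell_N$ informative tetrad-cutoff pairs uniformly with replacement, for example $\ell_N=\lceil\widehat n_N/\log(2+\widehat n_N)\rceil$.
\item Fit a logit of $y_{m\sigma}$ on $r_\sigma$ to the draws, without an intercept.
Denote the estimate by $\widetilde\beta_N$ and the observed information by $\widetilde J_N$.
\end{enumerate}

\begin{thm}[Subsampled tetrad logit]\label{t:sub}
Suppose Assumptions \ref{a:lik} and \ref{a:rank} hold, $K_N=O(1)$ and $T_N/d_N\to\infty$.
Then $\widehat n_N/n_N$ and $n_N/\widehat n_N$ are $O_p(1)$.
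For any data-dependent $\ell_N$ with $\ell_N\to_p\infty$ and $\ell_N/\widehat n_N\to_p0$,
\[
\widetilde J_N^{1/2}(\widetilde\beta_N-\beta_0)\to_d\mathcal N(0,I),\qquad \ell_N^{1/2}\|\widetilde\beta_N-\beta_0\|=O_p(1).
\]
\end{thm}
\begin{proof}See Appendix \ref{p:sub}.\end{proof}

The procedure is randomized and has a slower rate than the PTLE, so it is meant for networks outside the range of Theorem \ref{t:clt}.

\appendix
\section{Proofs}

Throughout, $C$ denotes a constant that does not depend on $N$.
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Variance bound}\label{p:var}

\begin{proof}[Proof of Lemma \ref{l:var}]
Fix a cutoff, drop the subscripts $m$ and $N$, and let $\Gamma=1+d+\sqrt T$.
Complementing the network leaves $u_\sigma$, $h_\sigma$ and $T$ unchanged.
We may therefore assume that all expected degrees are at most $d$.
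Set $\pi_{ii}=0$, $a_{ij}=\sqrt{\pi_{ij}(1-\pi_{ij})}$, $A=(a_{ij})$ and $\alpha_\sigma=\prod_{e\in\sigma}a_e=\sqrt{P_\sigma^+P_\sigma^-}$.
Then
\begin{equation}\label{eq:means}
4h_\sigma\le2\alpha_\sigma\le P^+_\sigma+P^-_\sigma,\qquad h_\sigma\le\min(P_\sigma^+,P_\sigma^-).
\end{equation}

\emph{Step 1: Row maxima.}
Let $\bar\pi_i=\max_{j\ne i}\pi_{ij}$ be attained at $j(i)$, and let $Q=\sum_i\bar\pi_i$.
Expand $Q^2=\sum_{i,i'}\bar\pi_i\bar\pi_{i'}$.
Pairs with $j(i)=j(i')$ contribute at most $dQ$.
Pairs with $i'=j(i)$ or $i=j(i')$ contribute at most $2Q$.
Any other pair defines a tetrad that is informative with probability at least
\[
\bar\pi_i\bar\pi_{i'}(1-\pi_{i,j(i')}-\pi_{i',j(i)}).
\]
Each tetrad arises at most twice, and $\sum_{i,i'}\bar\pi_{i'}\pi_{i,j(i')}\le dQ$.
Thus $Q^2\le2T+(3d+2)Q$, which gives
\[
Q\le3d+2+\sqrt{2T}\le3\Gamma.
\]

\emph{Step 2: The norm of $A$.}
For $i\ne i'$, let $j^*(i,i')$ maximize $x_j=a_{ij}a_{i'j}$.
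Set $R_{ii'}=\sum_{j\ne j^*}x_j$ and $R_{ii}=0$.
By maximality, $R_{ii'}\le\sum_{j'\ne j}x_{j'}$ for every $j$.
Hence $R_{ii'}^2\le\sum_{j\ne j'}x_jx_{j'}$, and
\[
\|R\|_F^2\le4\sum_\sigma\alpha_\sigma\le2T.
\]
Entrywise, $AA^\top\le dI+R+(\sqrt{\bar\pi_i\bar\pi_{i'}})_{i,i'}$.
The operator norm is monotone on nonnegative matrices, so
\begin{equation}\label{eq:A}
\|A\|^2\le d+\sqrt{2T}+Q\le4\Gamma.
\end{equation}

\emph{Step 3: The influence of one dyad.}
Let $t_e=\sum_{\sigma\ni e}h_\sigma$, so that $\sum_et_e\le T$.
Index the tetrads containing $e=(i,j)$ by their other sender $i'$ and other receiver $j'$.
Write $t_e=t_e^{(1)}+t_e^{(2)}$, where $t_e^{(1)}$ collects the terms with $j'=j^*(i,i')$.
By \eqref{eq:means},
\[
\frac{h_\sigma}{a_e^2}=\frac{h_\sigma}{\pi_e}+\frac{h_\sigma}{1-\pi_e}\le\pi_{i'j'}+\pi_{i'j}\le2\bar\pi_{i'}.
\]
Since $t^{(1)}_e$ has at most one term for each $i'$, we get $t_e^{(1)}/a_e^2\le2Q$.
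For the other terms, $h_\sigma\le\alpha_\sigma/2$ gives $t_e^{(2)}/a_e\le(RA)_{ij}/2$.
Therefore
\begin{equation}\label{eq:t}
\sum_e\frac{t_e^2}{a_e^2}\le4QT+\tfrac12\|R\|_F^2\|A\|^2\le16T\Gamma.
\end{equation}

\emph{Step 4: Pairs of tetrads.}
Expand $\sum_eE[U_e^2]=\sum_e\sum_{\sigma,\tau\ni e}E[u_\sigma u_\tau]$.
The terms with $\sigma=\tau$ contribute at most $4T$.

Suppose $\sigma$ and $\tau$ share only the dyad $e$.
Each informative pattern contributes $h_\sigma$ to $E[u_\sigma]$, and $D_e=1$ in exactly one of them.
So $E[u_\sigma\mid D_e=1]=h_\sigma/\pi_e$ and $E[u_\sigma\mid D_e=0]=h_\sigma/(1-\pi_e)$.
Conditional independence gives $E[u_\sigma u_\tau]=h_\sigma h_\tau/a_e^2$.
By \eqref{eq:t}, these terms contribute at most $16T\Gamma$.

In the remaining case, $\sigma$ and $\tau$ share two dyads, and $\tau$ replaces one node of $\sigma$.
Then $S_\tau=1$ requires a link on one of the two new dyads, an event independent of $S_\sigma$.
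Summing over the replaced node and its replacement gives $\sum_\tau E[S_\sigma S_\tau]\le8d\,E[S_\sigma]$.
Each such pair is counted for two dyads, so these terms contribute at most $16dT$.
This proves \eqref{eq:U}.

Tetrads with no common dyad are independent, so
\[
\Var\Bigl(\sum_\sigma f_\sigma\Bigr)\le\sum_e\bigl(E[U_e^2]+E[U_e]^2\bigr)\le64T\Gamma.
\]
Adding standard deviations over cutoffs and applying Cauchy--Schwarz bounds the pooled variance by $64T_N\sum_m\Gamma_m\le64T_N(d_N+\sqrt{MT_N})$.
\end{proof}

\subsection{Consistency}\label{p:cons}

\begin{proof}[Proof of Theorem \ref{t:cons}]
Since $M\le d_N$, the growth condition gives $n_N\to\infty$.

Each $s_{m\sigma}(\beta_0)$ has mean zero and norm $u_{m\sigma}\|r_\sigma\|$, and $E[u_{m\sigma}]=2h_{m\sigma}$.
Split the score according to whether $\|r_\sigma\|\le b$.
Apply \eqref{eq:var} to the first part and use $\|r_\sigma\|\le\|r_\sigma\|^2/b$ in the second:
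\[
E\|s_N(\beta_0)\|\le8\sqrt k\,bT_Nn_N^{-1/2}+2cT_N/b.
\]
The last term is absent when $b=4K_N$.
Taking $b=n_N^{1/4}$ or $b=4K_N$ shows that $\|s_N(\beta_0)\|/T_N$ has the order stated in the theorem.

Next, let $G_N=-\sum_{m,\sigma}H_{m\sigma}(\beta_0)\mathbf 1\{\|r_\sigma\|\le c\}$, which has mean $J_N(c)$.
The entries of each summand are bounded by $c^2u_{m\sigma}$, so \eqref{eq:var} gives $G_N=J_N(c)+o_p(T_N)$.
The logarithm of $\Lambda(1-\Lambda)$ is 1-Lipschitz.
With probability tending to one, therefore,
\[
-H_N(\beta)\succeq e^{-c}G_N\succeq\kappa T_NI\quad\text{for all }\|\beta-\beta_0\|\le1,\qquad\kappa=e^{-c}/(2c).
\]
On this event, for $t=\|\beta-\beta_0\|\le1$,
\[
L_N(\beta)-L_N(\beta_0)\le\|s_N(\beta_0)\|\,t-\kappa T_Nt^2/2.
\]
This is negative for $t>t_N:=2\|s_N(\beta_0)\|/(\kappa T_N)=o_p(1)$.
When $t_N<1$, concavity gives $L_N(\beta)<L_N(\beta_0)$ everywhere outside the ball of radius $t_N$.
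Strict concavity inside that ball proves part 1.

For part 2, apply this argument to each cutoff.
Outside the largest of the $M$ balls, every cutoff's objective is below its value at $\beta_0$.
The same holds for any positively weighted sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:samp}]
Let $\bar T_N=q_N\bar p_N$.
We first show that $J_N(c)=E[J_N(c)]+o_p(\bar T_N)$.
Fix a cutoff and an entry of the matrix.
By \eqref{eq:means}, its summand for $\sigma$ is bounded by $c^2\alpha_\sigma$, where $\alpha_\sigma\le1$ and $E[\alpha_\sigma]\le\bar p_N$.
Summands with no common node are independent.
The $O(N^6)$ pairs with at least two common nodes each have covariance $O(\bar p_N)$.

Suppose $\sigma$ and $\tau$ have exactly one common node, which is a sender in $\tau$; the receiver case is symmetric.
Let $e,e'$ be the two dyads of the other sender of $\tau$.
By independence, $E[\alpha_\sigma\alpha_\tau]\le E[\alpha_\sigma]E[a_ea_{e'}]$.
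Given the types of its receivers, $\alpha_\tau$ is a product of two independent copies of $a_ea_{e'}$.
Jensen's inequality gives $E[a_ea_{e'}]^2\le E[\alpha_\tau]\le\bar p_N$.
These $O(N^7)$ pairs thus each have covariance $O(\bar p_N^{3/2})$.
The variance of the entry, divided by $\bar T_N^2$, is
\[
O\bigl((N^2\bar p_N)^{-1}+(N^2\bar p_N)^{-1/2}\bigr)=o(1).
\]

With probability tending to one, it follows that $c^2T_NI\succeq J_N(c)\succeq\bar T_NI/(2c)$.
Markov's inequality gives $T_N+\tr J_N=O_p(\bar T_N)$.
So, for each $\eta>0$, there are sets of designs with probability eventually above $1-\eta$ on which Assumption \ref{a:rank} holds with a fixed constant and $T_N\asymp\bar T_N$.
On these sets $n_N\asymp\bar T_N^{1/2}$, because $d_N\le MN=o(\bar T_N^{1/2})$.
Theorem \ref{t:cons} applies along every sequence of designs from these sets, and hence uniformly over them.
Integrating and letting $\eta\to0$ proves the claims for the PTLE.
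The argument for the ETLE is the same, cutoff by cutoff.
\end{proof}

\subsection{Asymptotic normality}\label{p:clt}

The exponent $6/5$ comes from the following bound.

\begin{lem}\label{l:mass}
Fix a cutoff and use the notation of Appendix \ref{p:var}.
Then $\|A\|_F^2\le2N\sqrt\Gamma$.
If $K_N=O(1)$, then also $\|A\|_F^2\le C(N^{2/3}T^{1/3}+N^{3/2})$.
\end{lem}

\begin{proof}
The first claim follows from $\sum_ea_e^2\le\sum_ea_e\le N\|A\|$ and \eqref{eq:A}.

For the second, let $B_{ij}=\exp(-|\lambda_i+\delta_j|/2)$ for all $i,j$.
Since $X_e^\top\beta_0$ is bounded, $A/C\le B\le CA+I$ entrywise.
Define
\[
f_i(t)=e^{-(t+\lambda_i)/2}\mathbf 1\{t\ge-\lambda_i\},\qquad g_j(t)=e^{-(t-\delta_j)/2}\mathbf 1\{t\ge\delta_j\}.
\]
These functions have unit $L^2$ norm, and $B=\int f(t)g(t)^\top dt$.
The singular values $\varsigma_l$ of $B$ therefore satisfy $\sum_l\varsigma_l\le\int\|f\|\|g\|\,dt\le N$.

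Separating the terms with $i=i'$ or $j=j'$ gives
\[
\tr[(AA^\top)^2]=\sum_{i,i',j,j'}a_{ij}a_{ij'}a_{i'j}a_{i'j'}\le2T+2N\|A\|_F^2.
\]
The map $B\mapsto(\tr[(BB^\top)^2])^{1/4}$ is a norm, and it is monotone on nonnegative matrices.
Hence $\sum_l\varsigma_l^4\le C(T+N\|A\|_F^2+N)$.
By H\"older's inequality,
\[
\|A\|_F^6\le C\Bigl(\sum_l\varsigma_l^2\Bigr)^3\le C\Bigl(\sum_l\varsigma_l\Bigr)^2\sum_l\varsigma_l^4\le CN^2(T+N\|A\|_F^2+N),
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clt}]
We prove the conditional statement.
The sampling version follows by integration, as in the proof of Theorem \ref{t:samp}.
Write $T=T_N$, $K=K_N$ and $J=J_N$.
In both cases $T/N^{5/2}\to\infty$, so $n_N\asymp\sqrt T$.

\emph{Step 1: A lower bound on the variance.}
Let $\varepsilon_{\sigma e}=\pm1$ be the sign of $X_e$ in $r_\sigma$.
The conditional means in Step 4 of Appendix \ref{p:var} give
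\[
\psi_e:=E[s_N(\beta_0)\mid Y_e]=\sum_m\sum_{\sigma\ni e}\varepsilon_{\sigma e}h_{m\sigma}r_\sigma\frac{D_e(m)-\pi_{em}}{a_{em}^2}.
\]
Let $V=\sum_eE[\psi_e\psi_e^\top]$, with smallest eigenvalue $\nu$.

Set $\pi_{e0}=1$, $\pi_{e,M+1}=0$ and $z_e=1-\pi_{e,Y_e}-\pi_{e,Y_e+1}$.
Telescoping gives $E[z_e]=0$ and $E[z_eD_e(m)]=a_{em}^2$.
Hence $\sum_eE[\psi_ez_e]X_e^\top=J$.
Up to an additive constant, $z_e=\sum_m(\pi_{e,m-1}-\pi_{e,m+1})D_e(m)$, so $E[z_e^2]\le M\sum_ma_{em}^2$.
For a unit vector $x$, Cauchy--Schwarz yields
\[
(T/c)^2\le(x^\top Jx)^2\le(x^\top Vx)\,K^2M\sum_{m,e}a_{em}^2.
\]
By Lemma \ref{l:mass}, $\nu\ge N^6p_N^{5/3}/C$ in case (i), and $\nu\ge N^6p_N^{7/4}/(CK^2)$ in case (ii).
In either case, using $K^8=O(N)$ for the last term,
\begin{equation}\label{eq:nu}
K^2N^4+K^2NT+K^{10}T=o(\nu).
\end{equation}

\emph{Step 2: The projection.}
The $\psi_e$ are independent and centered, and $\|\psi_e\|\le4KMN^2=o(\sqrt\nu)$.
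The Lindeberg theorem and Chebyshev's inequality give
\begin{equation}\label{eq:proj}
V^{-1/2}\sum_e\psi_e\to_d\mathcal N(0,I),\qquad V^{-1/2}\sum_e\psi_e\psi_e^\top V^{-1/2}\to_pI.
\end{equation}
At $\beta_0$, consider the residuals $s_{m\sigma}-\sum_{e\in\sigma}E[s_{m\sigma}\mid Y_e]$.
Two of them are uncorrelated unless their tetrads share at least two dyads.
Each is thus correlated with at most $4MN$ residuals, and has second moment at most $16K^2E[S_{m\sigma}]$.
For fixed $e$, the same is true of $s_{m\sigma}-E[s_{m\sigma}\mid Y_e]$ over $\sigma\ni e$.
Therefore
\begin{equation}\label{eq:rem}
E\Bigl\|s_N(\beta_0)-\sum_e\psi_e\Bigr\|^2+\sum_eE\|v_e(\beta_0)-\psi_e\|^2\le CK^2NT=o(\nu).
\end{equation}

\emph{Step 3: The estimator.}
Theorem \ref{t:cons} gives $\Delta:=\widehat\beta_N-\beta_0=O_p(KT^{-1/4})$, so $K\|\Delta\|=o_p(1)$.
By \eqref{eq:var}, $H_N(\beta_0)+J=O_p(K^2T^{3/4})$.
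Also, $H_N$ is Lipschitz with constant $CK^3q_N^*=O_p(K^3T)$.
Thus
\begin{equation}\label{eq:H}
\sup_{\|\beta-\beta_0\|\le\|\Delta\|}\|H_N(\beta)+J\|=O_p(K^4T^{3/4}).
\end{equation}
The first-order condition becomes $J\Delta=s_N(\beta_0)+O_p(K^5T^{1/2})$.
With $Z=V^{-1/2}J$, equations \eqref{eq:nu}--\eqref{eq:rem} give $Z\Delta\to_d\mathcal N(0,I)$.

\emph{Step 4: The variance estimator.}
For $\|\beta-\beta_0\|\le\|\Delta\|$, we have $\|H_{m\sigma}(\beta)\|\le16K^2e^{4K\|\Delta\|}u_{m\sigma}$.
By \eqref{eq:U},
\[
\sum_e\|v_e(\widehat\beta_N)-v_e(\beta_0)\|^2=O_p(K^4\cdot K^2T^{-1/2}\cdot T^{3/2})=o_p(\nu).
\]
Together with \eqref{eq:proj}, \eqref{eq:rem} and Cauchy--Schwarz, this gives $V^{-1/2}\widehat\Upsilon_NV^{-1/2}\to_pI$.

Let $\Phi=-V^{-1/2}H_N(\widehat\beta_N)J^{-1}V^{1/2}$.
We have $\|J^{-1}\|\le c/T$ and $\|V\|\le E\|s_N(\beta_0)\|^2\le CK^2T^{3/2}$.
So \eqref{eq:H} gives $\|\Phi-I\|=O_p(K^5\sqrt{T/\nu})=o_p(1)$, and
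\[
Z\widehat\Omega_NZ^\top=\Phi^{-1}V^{-1/2}\widehat\Upsilon_NV^{-1/2}(\Phi^{-1})^\top\to_pI.
\]
Both conclusions follow because $Z$ is nonrandom and invertible.
\end{proof}

\subsection{Lower bounds and counterexamples}\label{p:low}

All constructions use the same thresholds at every cutoff.
This multiplies $T_N$, $d_N$ and $J_N(c)$ by $M$ and leaves $\widehat\beta_N$ and $\widehat\Omega_N$ unchanged, so we take $M=1$.

We group senders and receivers into \emph{components} with distinct integer labels $\gamma$.
Unused senders get a label below all others, and unused receivers get a label above all others.
Add $\omega\{\gamma(j)-\gamma(i)\}$ to the threshold of $(i,j)$, which preserves Assumption \ref{a:lik}.
As $\omega\to\infty$, a link between different labels is present exactly when $\gamma(i)>\gamma(j)$.
An informative tetrad with links $(i,j)$ and $(i',j')$ then has $\gamma(i)\ge\gamma(j)\ge\gamma(i')\ge\gamma(j')\ge\gamma(i)$, so it lies in one component.
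We compute in this limit.
For fixed $N$, the law of the outcomes and the quantities $T_N$, $d_N$ and $J_N(c)$ converge, so the conclusions hold for sufficiently large finite $\omega=\omega_N$.
Covariates are zero unless specified.

\begin{proof}[Proof of Theorem \ref{t:low}]
\emph{Part 1.}
We use one component and specify link probabilities at $\beta_0=0$.

If $T\ge d^2$, take $2g$ senders and $2g$ other nodes as receivers, with $g=\lfloor N/4\rfloor$.
Let every link have probability $\rho=\sqrt T/(2N^2)\le d/(2N)$, and set $X=1$ on a $g\times g$ block.
There are $\asymp N^4$ tetrads, each with $P^\pm\asymp\rho^2$.

If $T<d^2$, take two senders and $2g$ other nodes as receivers, with $g=\lceil d/4\rceil$.
Give the senders link probabilities $1/2$ and $\rho=T/(2d^2)$, and set $X=1$ on $g$ dyads of the second sender.
There are $\asymp d^2$ tetrads, each with $P^\pm\asymp\rho$.

In both cases, a share of at least $1/4$ of the tetrads have $|r_\sigma|=1$, and the stated orders hold under both values of $\beta_0$.
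This verifies Assumption \ref{a:rank}, $T_N\asymp T$ and $d_N=O(d)$.
Let $N_1$ count the dyads with $X=1$.
Then $N_1\rho\le\min(\sqrt T,T/d)$, and the Kullback--Leibler divergence between the two laws is
\[
N_1\{\log(1-\rho+\rho e^{\beta_1})-\rho\beta_1\}\le N_1\rho\beta_1^2\le1/4.
\]
By Pinsker's inequality, their total variation distance is below $1/2$.
The probabilities of an error of at least $\beta_1/2$ under the two laws therefore sum to more than $1/2$.

\emph{Part 2.}
Let $X_{ij}=W_iV_j$ for independent fair coins $W_i,V_j\in\{0,1\}$.
Use every node as a receiver, and use each node independently as a sender with probability $\theta_N$.
Set the thresholds within this component to zero.
Assumption \ref{a:samp} holds and $\bar p_N\asymp\theta_N^2$.
No sender is used with probability $(1-\theta_N)^N$, which is bounded away from zero.
On this event the data have the same law for every $\beta_0$.
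\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fail}]
Set $(T,K)=(N^4p_N^\circ,1)$ for part 1, and $(T,K)=(N^{91/30},N^{2/9})$ for part 2.
For a fixed $\epsilon\in(0,1]$, define
\[
b=\lceil\epsilon(T/N)^{1/3}\rceil,\qquad w=\lfloor\min\{N^{1/3}/2,\,T^{1/8}\}\rfloor,\qquad \mu^4=\frac{Nb^5}{K^2w^{12}}+\frac1{w^2}.
\]
In part 1,
\[
\mu^4\le C\epsilon^5\max\{(T/N^{14/5})^{5/3},\,(T/N^4)^{1/6}\}+o(1).
\]
Thus $\limsup\mu$ can be made arbitrarily small through $\epsilon$, and $\mu\to0$ if $N^{6/5}p_N^\circ\to0$.
In part 2, $\mu^4=O(N^{-1/18})$.
Constants written as $C$ in this proof do not depend on $\epsilon$.

\emph{Step 1: Regular components.}
Take $\lfloor N/(8b)\rfloor$ components on disjoint nodes, each with $2b$ senders and $2b$ receivers.
In each, all links have probability $1/2$, and $X=1$ on a $b\times b$ block.
Together they contribute $\asymp Nb^3\asymp T$ to each of $T_N$, $J_N(1)$ and $J_N$.
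They contain at most $Nb/2$ dyads, each in at most $4b^2$ of their tetrads.
So the variance of their score, and their contribution to $\widehat\Upsilon_N$, are both at most $8Nb^5$.

\emph{Step 2: An irregular component.}
On new nodes, take sender groups $\mathcal S_1,\mathcal S_2$ of sizes $w,w^3$ and receiver groups $\mathcal R_1,\mathcal R_2$ of sizes $w^3,w$.
At most $N$ nodes are used in total.
With $\rho=\mu/w^2$, let the link probabilities be
\[
\begin{array}{c|cc}
&\mathcal R_1&\mathcal R_2\\\hline
\mathcal S_1&1/2&\rho\\
\mathcal S_2&1-\rho&1/2
\end{array}
\]
Their log odds are additive, as Assumption \ref{a:lik} requires.
Set $X=K$ on $\mathcal S_1\times\mathcal R_2$.

At $\beta_0=0$ we have $P_\sigma^++P_\sigma^-=2\alpha_\sigma$.
This component therefore adds at most $(\sum_ea_e^2)^2\le Cw^8\le CT$ to $T_N$, where the sum is over its dyads.
It adds at most $K^2w^8\rho\le K^2w^6\le T$ to $J_N$.
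So Assumption \ref{a:rank} holds and $T_N\asymp T$.
Theorem \ref{t:cons} gives $K\widehat\beta_N\to_p0$ in both parts.

\emph{Step 3: A typical sample.}
With probability at least $1-\mu$, there is no link in $\mathcal S_1\times\mathcal R_2$.
Suppose this occurs.
A tetrad of the irregular component has $r_\sigma\ne0$ exactly when it has one node in each group.
Such a tetrad is then informative exactly when its links in $\mathcal S_1\times\mathcal R_1$ and $\mathcal S_2\times\mathcal R_2$ are present and its link in $\mathcal S_2\times\mathcal R_1$ is absent.
Its score at zero is then $-K/2$.

The number of absent links in $\mathcal S_2\times\mathcal R_1$ is binomial with mean $\mu w^4\to\infty$.
By Hoeffding's inequality and a union bound, every node of $\mathcal R_1$ has $(1+o_p(1))w/2$ links from $\mathcal S_1$, uniformly.
The same holds for links from each node of $\mathcal S_2$ to $\mathcal R_2$.
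Hence there are $(1+o_p(1))\mu w^6/4$ informative tetrads with $r_\sigma\ne0$.
With probability tending to one, each dyad lies in at most $2w^4$ of them.
For dyads in $\mathcal S_1\times\mathcal R_2$ this follows from the count of absent links, and for other dyads from the group sizes.
The component thus adds at most $CK^2w^{10}$ to $\widehat\Upsilon_N$.

By Chebyshev's inequality, the score of the regular components exceeds $K\mu w^6/20$ with probability at most $C\mu^2$.
With probability at least $1-\mu-C\mu^2-o(1)$, therefore,
\[
s_N(0)\le-K\mu w^6/20,\qquad\widehat\Upsilon_N\le C(Nb^5+K^2w^{10})=CK^2\mu^4w^{12}.
\]
The first-order condition gives $|H_N(\widehat\beta_N)\widehat\beta_N|\ge e^{-K|\widehat\beta_N|}|s_N(0)|$.
With the same probability, $\widehat\beta_N\ne0$ and $\widehat\Omega_N^{1/2}\le C\mu|\widehat\beta_N|$.
The interval excludes zero once $C\mu z<1$.

\emph{Step 4: Sampling.}
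If $T/N^2\to\infty$, assign nodes to groups independently, with probabilities equal to the group sizes divided by $N$.
All expected sizes eventually exceed $N^{1/5}$.
By Chernoff's inequality, all realized sizes are within a factor $1+o_p(1)$ of their targets, which does not affect Steps 1--3 beyond constants.
The expected number of ordered quadruples of distinct nodes from four given groups is $1+o(1)$ times the product of the target sizes.
So $E[T_N]$, $E[J_N(1)]$ and $E[J_N]$ are all $\asymp T$, which verifies Assumption \ref{a:samp}.
In part 2, $N\bar p_N\asymp N^{1/30}$ and $E[X_{ij}^6]\le1+K^6(w/N)^2\le2$.
\end{proof}

\subsection{Subsampling}\label{p:sub}

\begin{proof}[Proof of Theorem \ref{t:sub}]
With bounded covariates, $S_{m\sigma}\le Cu_{m\sigma}$.
So \eqref{eq:var} gives $q_N^*/T_N\to_p1$ and $s_N(\beta_0)/q_N^*=O_p(n_N^{-1/2})$.
It also shows that
\begin{equation}\label{eq:sub}
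\frac1{q_N^*}\sum_{m,\sigma}s_{m\sigma}(\beta_0)s_{m\sigma}(\beta_0)^\top=\frac{J_N}{T_N}+o_p(1),\qquad-\frac{H_N(\beta_0)}{q_N^*}=\frac{J_N}{T_N}+o_p(1).
\end{equation}

\emph{Step 1: The effective sample size.}
Fix a cutoff, use the notation of Appendix \ref{p:var}, and let $\Pi=\sum_e\pi_e$.
In $\Pi^2$, pairs of dyads with a common node contribute at most $4d\Pi$.
Any other pair forms an informative pattern with probability at least $\pi_{ij}\pi_{i'j'}(1-\pi_{ij'}-\pi_{i'j})$.
Hence $\Pi^2\le2T+(4d+2d^2)\Pi$, and $\Pi\le C\Gamma^2$.
The variances of all in- and out-degrees sum to at most $2\Pi$, so $\widehat d=O_p(\Gamma)$.

Conversely, the variance of a degree is at most its mean.
Applying Chebyshev's inequality at the node with the largest expected degree, in both the network and its complement, gives $1+d=O_p(1+\widehat d)$.
Summing over cutoffs shows that $\widehat d_N+\sqrt{Mq_N^*}$ and $d_N+\sqrt{MT_N}$ have the same order in probability.
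This proves the first claim.

\emph{Step 2: The limit distribution.}
We now have $\ell_N\to_p\infty$ and $\ell_N^{1/2}s_N(\beta_0)/q_N^*\to_p0$.
Every subsequence has a further subsequence along which these limits and \eqref{eq:sub} hold almost surely, and $J_N/T_N\to W\succ0$.
Condition on the data along it.
The draws are i.i.d., and their log-likelihoods have bounded derivatives of orders one to three.
By the Lindeberg theorem, their total score at $\beta_0$, divided by $\ell_N^{1/2}$, converges to $\mathcal N(0,W)$.
Their average Hessian converges in probability to $-W$, uniformly on shrinking neighborhoods of $\beta_0$.
The concavity argument of Appendix \ref{p:cons} and a Taylor expansion give
\[
\ell_N^{1/2}(\widetilde\beta_N-\beta_0)\to_d\mathcal N(0,W^{-1}),\qquad\widetilde J_N/\ell_N\to_pW.
\]
Dominated convergence removes the conditioning.
Since the subsequence was arbitrary, both conclusions follow.
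\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Blom, G. (1976). Some properties of incomplete U-statistics. \emph{Biometrika}, 63, 573--580.

Charbonneau, K. B. (2017). Multiple fixed effects in binary response panel data models. \emph{The Econometrics Journal}, 20, S1--S13.

Chen, H., \& Wu, Z. (2026). Moment restrictions for dyadic network formation models with nontransferable utility. arXiv:2609.12545.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica}, 85, 1033--1063.

Janson, S. (1984). The asymptotic distributions of incomplete U-statistics. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 66, 495--505.

Jochmans, K. (2018). Semiparametric analysis of network formation. \emph{Journal of Business \& Economic Statistics}, 36, 705--713.

Muris, C., \& Pakel, C. (2025). Triadic network formation. arXiv:2509.26420.

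Muris, C., Pakel, C., \& Zhang, Q. (2025). Dyadic data with ordered outcome variables. arXiv:2507.16689.

Newey, W. K., \& McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, 4, 2111--2245.

Szini, G. M. M. (2026). A pairwise differencing distribution regression approach for network models. arXiv:2608.04983.

Tsybakov, A. B. (2009). \emph{Introduction to nonparametric estimation}. Springer.

\endgroup
\end{document}
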